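# The Exchange Rate between Unlabeled and Labeled Data in Anticausal Learning under Covariate-shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data are widely expected to help when the label causes the features. However, this expectation has been quantified mainly for parametric or well-separated classes. In this paper, we determine the value of unlabeled data when $q$ overlapping class-conditional densities in dimension $d$ are drawn independently from a logistic Gaussian process of smoothness $s>1$. For estimating the conditional distribution of the label, $m$ unlabeled target examples are worth
$$m^{\rho^{\lceil\log_2 q\rceil}},\qquad \rho=\frac{d}{2s+d},$$
labeled target examples. The exponent therefore drops each time the number of classes passes a power of two. Our upper and lower bounds match without logarithmic factors for two classes in every dimension, and for every number of classes when $d\le4$ and $s\ge d/2$. The upper bound holds under arbitrary selection bias in the labeled sample. Labels are needed only to name the classes, and they may all be collected at one point.

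## 1 INTRODUCTION

In fields such as medicine and remote sensing, labels are expensive and are often collected on a narrow part of the population, while unlabeled features of the whole population are cheap. Semi-supervised learning (SSL) under covariate-shift tries to combine the two. The labeled and unlabeled features have different distributions, and the conditional distribution $P_{Y|X}$ is shared.

Aminian et al. (2022) bound the generalization error of self-training in this setting. Their bound contains information measures and a term $\Delta^{SSL}$, which is controlled by the error in estimating $P_{Y|X}$ on the target. They obtain a faster rate from unlabeled data by assuming that this term is negligible. For their experiments they choose problems in which some features are effects of the label, because Schölkopf et al. (2012) argue that SSL can succeed in such *anticausal* problems.

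However, neither the bound nor the causal argument says how small the estimation error can be. In identifiable parametric models, an unlabeled example is worth a constant fraction of a label. In the worst case over smooth distributions it is worth nothing, since any marginal can be paired with any $P_{Y|X}$. This paper treats the case suggested by the causal argument, in which the class-conditional densities are nonparametric and generated independently.

The paper makes the following contributions.

- We construct an SSL algorithm that converts $m$ unlabeled examples into the accuracy of $m^{\rho^k}$ target labels, where $k=\lceil\log_2q\rceil$. It works even where the source distribution has no mass.
- We prove a matching information-theoretical lower bound for all algorithms, when $q=2$, or when $d\le4$ and $s\ge d/2$.
- Under these conditions, we obtain the optimal error from $n$ labeled and $m$ unlabeled examples. Where the source has positive density, it is
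$$\big(n+m^{\rho^k}\big)^{-s/(2s+d)}. \tag{1}$$
Outside the source support, it is (1) with $n$ deleted.

**Notations:** We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the sample sizes and of the frequencies used in the proofs. We write $a\asymp b$ if also $b\lesssim a$. The statement $\xi=O_P(\varepsilon)$ means that $\xi/\varepsilon$ is bounded in probability.

**Information Measures:** The total variation distance between two distributions on the labels is $\mathbb{TV}(P,Q)=\frac12\sum_y|P(y)-Q(y)|$. The score of a sample in a direction of the parameter space is the derivative of its log-likelihood in that direction. Its variance is the Fisher information.

## 2 RELATED WORK

**Semi-Supervised Learning:** Castelli and Cover (1995, 1996) began the study of the relative value of labeled and unlabeled data. The idea of learning a mixture without labels and then using labels to name its components is theirs. Parametric rates are given by Zhu (2020) and Ţifrea et al. (2023). Nonparametric gains have been proved under cluster assumptions (Rigollet, 2007; Singh et al., 2008). Nonparametric mixtures have also been studied under independence of coordinates (Hall and Zhou, 2003; Kanamori et al., 2026) or separation (Aragam et al., 2020). Our rates use none of these assumptions.

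**Causal and Anticausal Learning:** Janzing and Schölkopf (2015) prove that unlabeled data help in a deterministic one-dimensional anticausal model. The closest quantitative work is Wu et al. (2024), who derive excess risk rates under distribution shift for parametric models whose mixture is assumed identifiable. In our model the exchange rate is sublinear, and its exponent depends on the number of classes.

**Covariate-shift:** Nonparametric minimax rates are governed by how well the source covers the target (Kpotufe and Martinet, 2021; Zamolodtchikov, 2026). Weill and Wang (2026) study pseudo-labeling with target features in kernel models. Our upper bound needs no coverage, because the information about $P_{Y|X}$ comes from the target marginal.

**Estimation from fine-scale fluctuations:** Our algorithm builds on estimation by quadratic variations (Istas and Lang, 1997). For volatility estimation, $m$ noisy observations of a diffusion act like $\sqrt m$ exact ones (Gloter and Jacod, 2001; Reiß, 2011). This is the analogue of one round of our method with $d=1$ and $s=1/2$. Estimating the volatility of volatility (Li et al., 2022) is analogous to a second round. Crisan and Clark (2024) show that a diffusion can be identified from the path of a non-injective function of it. We quantify any fixed number of rounds and show that their accumulated loss is unavoidable.

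**Information-theoretic lower bounds:** We use a form of the van Trees inequality with a parameter-dependent direction (Gill and Levit, 1995). We also borrow the invariance of Gaussian measures under adapted rotations (Üstünel and Zakai, 1995) and linearization one frequency band at a time (Bony, 1981). The new ingredient is a direction that combines these rotations across scales.

## 3 SSL FRAMEWORK

The feature space is the torus $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$, with uniform probability measure $dx$. The labels are $1,\dots,q$, with $q\ge2$. Fix $s>1$ and $\sigma>0$, and put
$$\rho=\frac d{2s+d},\qquad k=\lceil\log_2q\rceil .$$
Let $G=(G_1,\dots,G_q)$ consist of independent centered Gaussian fields with the Matérn covariance
$$\sum_{\xi\in\mathbb Z^d}\lambda(\xi)e^{i\xi\cdot(x-x')},\qquad \lambda(\xi)=\sigma^2(1+|\xi|^2)^{-s-d/2}. \tag{2}$$
Their paths lie in the Hölder space $C^{s_0}$ for every $s_0<s$.

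The learning problem is generated as follows.

- **Cause:** $P_Y$ is drawn from any density on the simplex, independently of $G$.
- **Mechanisms:** The density of $X$ given $Y=y$ is proportional to $\exp(g_y+G_y)$, where the $g_y$ are arbitrary fixed $C^\infty$ functions. This is the logistic Gaussian process prior (Lenk, 1988).

Let $p_y(x)$ be the resulting joint density of $(X,Y)$, which is the target distribution. Define the power sums
$$T_j(x)=\sum_{y=1}^qp_y(x)^j . \tag{3}$$
The target marginal $\mu_X^u$ has density $T_1$, and $P(y|x)=p_y(x)/T_1(x)$.

Covariate-shift is produced by a fixed probability measure $\nu$ on $\mathcal X$, which selects the examples that are labeled:
$$\mu_X^l(dx)\propto T_1(x)\,\nu(dx). \tag{4}$$
The choice $\nu=dx$ gives traditional SSL. We allow $\nu$ to have small support or to be a point mass.

The learner receives $n$ i.i.d. examples from $\mu_X^l\otimes P_{Y|X}$ and, independently, $m$ i.i.d. features from $\mu_X^u$. It returns $\widehat P_{Y|X}$, whose estimation error is
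$$\mathcal E(x)=\mathbb{TV}\big(\widehat P(\cdot|x),P(\cdot|x)\big). \tag{5}$$
Probabilities refer to the draw of both the problem and the data. Our algorithm knows $q$, $s$ and $\sigma$, but not $g_y$, $P_Y$ or $\nu$. The lower bound also covers algorithms that know the whole prior and $\nu$.

**Remark 1 (No cluster assumption).** The functions $g_y$ may all be equal and $\sigma$ may be arbitrarily small. The class-conditional densities are then nearly identical.

## 4 BOUNDING THE ESTIMATION ERROR

Our first result shows what unlabeled data achieve when the labeled sample may be tiny and badly placed.

**Theorem 1 (Proved in Appendix C).** *Assume $\rho+\rho^2+\dots+\rho^k<1$, which holds if $q=2$ or $s\ge d/2$. For every $\nu$ and every $x$, the algorithm of Section 5 satisfies*
$$\mathcal E(x)=O_P\Big(\big(m^{\rho^k}\big)^{-s/(2s+d)}\Big) \tag{6}$$
*as $n,m\to\infty$, however slowly $n$ grows. The same holds at a test point $X\sim\mu_X^u$.*

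The exponent has the following interpretation. At fine scales, $T_j$ fluctuates like $j\sum_yp_y^jG_y$. The fields $G_y$ are independent, so the local covariance of $T_j$ and $T_{j'}$ is proportional to $T_{j+j'}$. The first $j$ power sums therefore reveal the first $2j$.

This step loses information. A field of smoothness $s$ observed with $N$ samples is resolved up to frequency $N^{1/(2s+d)}$, which leaves $N^\rho$ Fourier coefficients for estimating covariances. Each round thus doubles the number of known power sums and replaces $N$ by $N^\rho$. After $k$ rounds we know $T_1,\dots,T_q$, which determine the numbers $p_y(x)$ up to order.

The next result shows that no other use of the data is more efficient.

**Theorem 2 (Proved in Appendix D).** *Assume that $q=2$, or that $d\le4$ and $s\ge d/2$. Consider either of the following cases:*

1. *$\nu$ has a bounded density and $N=n+m^{\rho^k}$;*
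2. *$x$ is outside the support of $\nu$, $n$ is arbitrary, and $N=m^{\rho^k}$.*

*For every $\gamma>0$ there is $c>0$ such that, for all sufficiently large $N$, every algorithm satisfies*
$$\mathbb P\Big(\mathcal E(x)\le c\,N^{-s/(2s+d)}\Big)\le\gamma . \tag{7}$$
*In the first case this holds uniformly in $x$.*

Call a rate *optimal at $x$* if some algorithm attains it in the sense of (6) and all algorithms obey the corresponding bound (7).

**Corollary 1 (Proved in Appendix E).** *Assume that $q=2$, or that $d\le4$ and $s\ge d/2$. Let $\nu$ have a $C^\infty$ density $w\ge0$, and let $n,m\to\infty$. The optimal rate at $x$ is*
$$\big(n+m^{\rho^k}\big)^{-s/(2s+d)}\ \text{ if }w(x)>0,\qquad \big(m^{\rho^k}\big)^{-s/(2s+d)}\ \text{ if }x\notin\operatorname{supp}w .$$

Where $w>0$, unlabeled data improve the supervised rate exactly when $m/n^{\rho^{-k}}\to\infty$. Outside the support, no supervised algorithm is consistent, as Theorem 2 shows with a large fixed $m$.

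**Remark 2 (The term $\Delta^{SSL}$).** For bounded losses, Corollary 3 of Aminian et al. (2022) bounds $|\Delta^{SSL}|$ by a constant times the mean of $\mathcal E(X)$ on the target. By Theorem 1 this mean can be made to vanish, even when the KL divergence between $\mu_X^l$ and $\mu_X^u$ is infinite. In the first case of Theorem 2, its prior expectation is at least of order (1). It is therefore never negligible compared with $(n+m)^{-1/2}$ in that case.

## 5 POWER-SUM METHOD AND EXAMPLES

### 5.1 The method

Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Let $\Pi_L$ be the Fourier multiplier with symbol $\chi(\xi/L)$. The multiplier $\Delta_L=\Pi_{2L}-\Pi_L$ retains only frequencies $L\le|\xi|\le4L$. Let $K_i$ be the power of two nearest to $m^{\rho^i/(2s+d)}$, so that
$$K_0^{2s+d}\asymp m,\qquad K_{i+1}^{2s+d}\asymp K_i^d . \tag{8}$$
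The rate in (6) is $K_k^{-s}$.

Put $\tau=(1-\rho-\dots-\rho^k)/2$ and fix an integer $R\ge2s/\tau$. Let $c_0,\dots,c_{3R-1}$ solve the Vandermonde system $\sum_ac_a2^{-al}=\mathbf 1\{l=0\}$ for $0\le l<3R$. These are the weights of Richardson extrapolation. Finally, let
$$\kappa=\sigma^2\int_{\mathbb R^d}|\xi|^{-2s-d}\big(\chi(\xi/2)-\chi(\xi)\big)^2d\xi .$$

**Step 1 (Power sums).** To estimate $T_j$ for $j\le2^k$, take a binary tree with $j$ leaves and height at most $k$. Each leaf holds the empirical measure of its own $\lfloor m/j\rfloor$ unlabeled examples.

Number the nodes of height $i+1$ by $l=0,1,\dots$. The $l$-th such node $\omega$ is given the frequency $K_\omega=2^{(3R+2)l}K_i$. If its children hold $u$ and $v$ and have $j_1$ and $j_2$ leaves, then $\omega$ holds
$$\frac1{\kappa j_1j_2}\sum_{a=0}^{3R-1}c_a\,L_a^{2s}\,(\Delta_{L_a}u)(\Delta_{L_a}v),\qquad L_a=2^aK_\omega . \tag{9}$$
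Apply $\Pi_{K_k}$ to the content of the root, and call the result $\widehat T_j$.

**Step 2 (Roots).** At each $x$, form the monic polynomial of degree $q$ whose roots have power sums $\widehat T_1(x),\dots,\widehat T_q(x)$. Let $r_1(x)\le\dots\le r_q(x)$ be the real parts of its roots.

**Step 3 (Alignment).** Fix $1<s_0<\min(s,2)$. Among $q$-tuples $f$ of real trigonometric polynomials with rational coefficients, choose one that minimizes, to within $K_k^{-s}$,
$$\sum_{j=1}^q\Big\|\sum_yf_y^j-\widehat T_j\Big\|_{L^2}+K_k^{-s/2}\sum_y\|f_y\|_{C^{s_0}} .$$

**Step 4 (Naming).** Reorder the $f_y$ to maximize $\sum_{i=1}^nf_{Y_i}(X_i)$ over the labeled sample. If $f_y(x)$ has rank $a$ among $f_1(x),\dots,f_q(x)$, assign $r_a(x)/\widehat T_1(x)$ to class $y$. Project this vector onto the simplex. Ties and zero denominators are handled arbitrarily.

Only Step 4 uses labels. The rate comes from Step 1, which makes sense for any integer $k\ge1$, whatever the value of $q$.

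**Proposition 1 (Proved in Appendix B).** *Let $k\ge1$ be any integer with $\rho+\dots+\rho^k<1$, and let $j\le2^k$. Then $\widehat T_j-T_j$ is $O_P(K_k^{-s})$ at every point and in $L^2(dx)$.*

**Remark 3 (Measuring the entropy).** For the supervised loss $1-\widehat P(y|x)$, the unsupervised loss of Aminian et al. (2022) is the Gini entropy of the prediction. The true Gini entropy is $1-T_2/T_1^2$. Taking $k=1$ above estimates it without labels at the rate $m^{-\rho s/(2s+d)}$, for every $q$ and $d$. The learner can thus measure the conditional entropy and need not assume that it is small.

### 5.2 Examples

For $d=2$ and $s=2$ we have $\rho=1/3$, and Corollary 1 gives the following values.

| Number of classes | 2 | 3 or 4 | 5 to 8 |
|---|---|---|---|
| Labels equivalent to $m$ unlabeled examples | $m^{1/3}$ | $m^{1/9}$ | $m^{1/27}$ |

For two classes the exchange rate improves with the dimension. With $d=36$ and $s=2$, it is $m^{0.9}$.

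## 6 CONCLUSION

We determined how many labels an unlabeled sample is worth in a nonparametric anticausal model, and showed that this value is retained under arbitrary selection of the labeled examples. The results concern problems drawn from a prior with a known covariance common to all classes. The constants depend on $q$, and we make no claim of computational efficiency. For $q\ge3$, we have not proved a matching lower bound when $d\ge5$ or $s<d/2$, and the exponent may be different there.

## A Preliminaries

### A.1 A reference prior

It suffices to prove all results for the reference prior
$$p_y=e^{G_y}/Z,\qquad S_j=\sum_ye^{jG_y},\qquad Z=\int S_1\,dx,$$
under which $T_j=S_j/Z^j$.

To see this, describe a joint density by the mean-zero parts of the functions $\log p_y$ and by the $q-1$ differences of their means. In Section 3, the mean-zero parts are those of $G$ shifted by smooth functions. By the Cameron–Martin theorem, their law is equivalent to the reference law. Given these parts, the differences of the means have a Lebesgue density, because $P_Y$ does. Under the reference prior they are nondegenerate Gaussian.

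The prior of Section 3 is therefore absolutely continuous with respect to the reference prior. The law of the data given $(p_y)$ is the same for both, so the joint laws have a relative density that does not depend on $n$ or $m$. Statements of the forms (6) and (7) transfer. We use the reference prior from now on.

### A.2 Sizes of random fields

Let $\|\cdot\|_r$ be the $L^r(\mathbb P)$ norm. For a random field $u$, put
$$[u]_r=\Big(\int\|u(x)\|_r^2\,dx\Big)^{1/2}.$$
For $r\ge2$, Minkowski's inequality gives $\big\|\|u\|_{L^2}\big\|_r\le[u]_r$. Write $u=O(\varepsilon)$ if $\sup_x\|u(x)\|_r\le C_r\varepsilon$ for every finite $r$.

Suppose $u$ is a smooth function of $x$ and of finitely many Fourier coefficients of $G$. Let $u'$ be its derivative with respect to $G$ in the direction of an independent copy of $G$. Write $u=O_L(\varepsilon)$ if $\partial^\alpha u$ and $\partial^\alpha u'$ are $O(\varepsilon L^{|\alpha|})$ for every multi-index $\alpha$. Sizes multiply under products, by the Leibniz rule and Hölder's inequality. Also, $O_M(\varepsilon)$ implies $O_L(\varepsilon)$ when $M\le L$.

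All frequencies $L,M$ below are powers of two. Put $G^L=\Pi_LG$. Summing (2) gives
$$G^L=O_L(1),\qquad \Delta_LG=O_L(L^{-s}),\qquad G-G^L=O(L^{-s}).$$
Let $\Phi$ be smooth, with all derivatives of at most exponential growth. The chain rule and Taylor's formula give $\Phi(G^L)=O_L(1)$ and
$$\Phi(G^{2L})-\Phi(G^L)=\nabla\Phi(G^L)\cdot\Delta_LG+O_L(L^{-2s})=O_L(L^{-s}).$$
By Fernique's theorem, $e^{\|G\|_\infty}$ has all moments.

### A.3 Filters

A *filter at frequency $L$* is a multiplier $F$ with symbol $f(\xi/L)$, where $f$ ranges over a fixed bounded subset of $C_c^\infty(\mathbb R^d)$. It acts by
$$Fu(x)=\int_{\mathbb R^d}\check f(z)\,u(x+z/L)\,dz,$$
with a Schwartz kernel $\check f$, which we take to be real. Let $F^\alpha$ be the filter with kernel $z^\alpha\check f(z)/\alpha!$. Its symbol is a constant multiple of $(\partial^\alpha f)(\xi/L)$.

**Lemma 1.** *Let $M\le L$, $a=O_M(1)$ and $u=O(1)$. For every fixed integer $R\ge1$,*
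$$F(au)=\sum_{|\alpha|<R}L^{-|\alpha|}\,\partial^\alpha a\;F^\alpha u+O\big((M/L)^R\big). \tag{10}$$
*If $u=O_L(1)$, the remainder is $O_L((M/L)^R)$. If $a$ is supported in a fixed set of measure $v$, the bounds on the remainder also hold in the norms $[\cdot]_r$, with an extra factor $\sqrt v$.*

*Proof.* Expand $a(x+z/L)$ by Taylor's formula. The remainder is a finite linear combination of the terms
$$L^{-R}\int\!\!\int_0^1(1-\vartheta)^{R-1}z^\alpha\check f(z)\,\partial^\alpha a(x+\vartheta z/L)\,u(x+z/L)\,d\vartheta\,dz,\qquad|\alpha|=R .$$
Differentiate under the integral where needed, and apply the inequalities of Hölder and Minkowski. All the norms are translation invariant. ∎

For smooth deterministic $w$, telescoping writes $we^{jG_y}$ as a sum over $M$ of fields that are $O_M(M^{-s})$. Apply (10) with $u=1$ and $R>s$ to the terms with $M\le L$, and bound the others directly. This gives
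$$\Pi_L(we^{jG_y})-we^{jG_y}=O(L^{-s}). \tag{11}$$

## B Proof of Proposition 1

Operation (9) is bilinear. We may therefore multiply every empirical measure by $Z$ and prove that the output is $S_j+O(K_k^{-s})$. We take $m$ large throughout.

### B.1 Noise fields

The bands $[K_\omega,2^{3R+1}K_\omega]$ of the internal nodes are disjoint. Order these nodes by increasing frequency, and put the leaves after them. Every node then precedes its descendants.

For an internal node, let $\mathcal F_\omega^-$ be generated by the Fourier coefficients of $G$ below its band, and let $\mathcal F_\omega$ also include those in its band. For a leaf, let $\mathcal F_\omega^-$ be generated by $G$ and the samples of the earlier leaves, and let $\mathcal F_\omega$ also include its own sample. Thus $\mathcal F_\omega\subset\mathcal F^-_{\omega'}$ when $\omega$ precedes $\omega'$.

An *$\omega$-noise of size $\varepsilon$* is an $\mathcal F_\omega$-measurable field $z$ with the following property. For every $r\ge2$ there is a finite $r'$ such that
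$$\Big\|\int z\varphi\,dx\Big\|_r\lesssim\varepsilon[\varphi]_{r'}$$
for all $\mathcal F_\omega^-$-measurable fields $\varphi$. Two rules follow.

- **(N1)** A filter at frequency $L$ maps an $\omega$-noise of size $\varepsilon$ to another one, which is also $O(\varepsilon L^{d/2})$. For the first claim, move the filter onto $\varphi$. For the second, take $\varphi$ to be the periodized kernel, whose $L^2$ norm is $O(L^{d/2})$.
- **(N2)** Multiplication by an $\mathcal F_\omega^-$-measurable $O(1)$ field preserves $\omega$-noises and their sizes. This follows from Hölder's inequality.

Put $\beta_i=\prod_{l=i}^kK_l^{-s}$. We prove by induction that a node with $j$ leaves and height at most $i$ holds
$$S_j+\sum_\omega z_\omega+O(\beta_i). \tag{12}$$
Here $\omega$ ranges over its subtree, and $z_\omega$ is an $\omega$-noise of size $K_i^{-s-d/2}$. Both sizes increase with $i$, so it suffices to treat nodes of height exactly $i$.

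### B.2 Leaves

Choose $K_*\asymp K_0$ above all the bands. If a leaf has empirical measure $\widehat\mu$, replacing $Z\widehat\mu$ by $S_1+z$, with $z=\Pi_{K_*}(Z\widehat\mu-S_1)$, does not change the output.

Given $\mathcal F_\omega^-$, the integral $\int z\varphi$ is $Z$ times a centered average of $\asymp m$ independent values of $\Pi_{K_*}\varphi$. These values have variance at most $\|T_1\|_\infty\|\varphi\|_{L^2}^2$ and are bounded by $CK_0^{d/2}\|\varphi\|_{L^2}$. Since $K_0^d\lesssim m$, Bernstein's inequality bounds the conditional $L^r$ norm by
$$C_rZ\big(1+\|T_1\|_\infty^{1/2}\big)m^{-1/2}\|\varphi\|_{L^2}.$$
Hölder's inequality and (8) give (12) for $i=0$.

### B.3 One round with exact inputs

**Lemma 2.** *Let $\omega$ be an internal node and $K=K_\omega$. For each frequency $L=L_a$ in (9),*
$$L^s\Delta_LS_j=\Psi_{j,L}+O\big(K^{-s(1-2\tau)}\big), \tag{13}$$
*where $\Psi_{j,L}$ is $O(1)$ and $\mathcal F_\omega$-measurable. With $u=S_{j_1}$ and $v=S_{j_2}$, expression (9) equals*
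$$S_{j_1+j_2}+z_\omega+O\big(K^{-s(1-2\tau)}\big), \tag{14}$$
*where $z_\omega$ is an $\omega$-noise of size $K^{-d/2}$.*

*Proof.* Take $M\asymp K^{1-\tau}$ and put $a_{j,y}=e^{jG_y^M}$. This field is $O_M(1)$ and $\mathcal F_\omega^-$-measurable, and
$$e^{jG_y}=a_{j,y}+j\,a_{j,y}(G_y-G_y^M)+O(M^{-2s}).$$
Apply (10) to the first two terms. The filters $\Delta_L^\alpha$ annihilate constants and $G^M$. Moreover, $L^s(M/L)^R\lesssim K^{-s}$ and $L^sM^{-2s}\asymp K^{-s(1-2\tau)}$. This proves (13) with
$$\Psi_{j,L}=j\sum_y\sum_{|\alpha|<R}L^{-|\alpha|}\,\partial^\alpha a_{j,y}\,\zeta_{y,\alpha,L},\qquad\zeta_{y,\alpha,L}=L^s\Delta_L^\alpha G_y .$$
The fields $\zeta$ are jointly stationary, Gaussian, $O(1)$, and independent of $\mathcal F_\omega^-$.

Substitute (13) into (9), and split every product of two fields $\zeta$ into its mean and its centered part.

*Means.* They vanish for different classes. If $\psi_\alpha(\xi/L)$ is the symbol of $\Delta_L^\alpha$, then
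$$\mathbb E\,\zeta_{y,\alpha,L}\,\zeta_{y,\alpha',L}=\sigma^2L^{-d}\sum_\xi\big(L^{-2}+|\xi/L|^2\big)^{-s-d/2}\,\psi_\alpha(\xi/L)\,\overline{\psi_{\alpha'}(\xi/L)} .$$
The functions $\psi_\alpha$ are smooth and supported in an annulus. By Poisson summation and Taylor's formula in $1/L$, this mean is a polynomial in $1/L$ of degree less than $R$, plus $O(L^{-R})$. For $\alpha=\alpha'=0$ its constant term is $\kappa$.

After multiplication by $L^{-|\alpha|-|\alpha'|}$, the polynomial has degree less than $3R$. The fields $a_{j,y}$ do not depend on $L$, so the weights $c_a$ cancel every positive power of $1/L$. The means therefore contribute
$$\sum_ya_{j_1,y}\,a_{j_2,y}+O(K^{-R})=S_{j_1+j_2}+O(M^{-s}).$$

*Centered parts.* By Wick's formula, the covariance function of a centered product is a sum of two products of covariance functions of the fields $\zeta$. Each factor has $O(K^d)$ nonzero Fourier coefficients, all $O(K^{-d})$. Hence the Fourier coefficients of the product are $O(K^{-d})$.

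Given $\mathcal F_\omega^-$, the integral of the centered product against $\varphi$ thus has variance $\lesssim K^{-d}\|\varphi\|_{L^2}^2$. It is a Gaussian polynomial of degree two, so its higher moments obey the corresponding bounds by hypercontractivity. The centered product is therefore an $\omega$-noise of size $K^{-d/2}$. Rule (N2) accounts for its coefficient and completes the proof. ∎

### B.4 The induction step

Consider a node $\omega$ of height $i+1$, so that $K_\omega\asymp K_i$. The definition of $\tau$ gives $K_i^{-s(1-2\tau)}\lesssim\beta_{i+1}$. By (12), (13) and (N1), the content $u$ of a child with $j_1$ leaves satisfies
$$L^s\Delta_Lu=\Psi_{j_1,L}+\sum_{\omega'}\tilde z_{\omega'}+O(\beta_{i+1}).$$
Here $\omega'$ ranges over the subtree of the child. Each $\tilde z_{\omega'}$ is an $\omega'$-noise of size $K_i^{-d/2}$ and is also $O(1)$.

Multiply the expansions of the two children and sum as in (9).

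- The products of two fields $\Psi$ give (14).
- A product of $\Psi$ and $\tilde z_{\omega'}$ is an $\omega'$-noise by (N2), because $\omega$ precedes $\omega'$.
- Two noises from different children belong to different nodes. By (N2), their product is a noise of the later node.
- All other terms are $O(\beta_{i+1})$.

All these noises have size $K_i^{-d/2}\asymp K_{i+1}^{-s-d/2}$. This proves (12) at height $i+1$.

Finally, apply $\Pi_{K_k}$ to (12) at the root, with $i=k$. By (11) and (N1), the result is $S_j+O(K_k^{-s})$. Dividing by $Z^j$ proves the proposition. ∎

## C Proof of Theorem 1

If $s\ge d/2$, then $\rho\le1/2$ and $\rho+\dots+\rho^k<1$. If $q=2$, the sum is $\rho<1$. Thus the hypothesis holds in the two stated cases.

**Lemma 3.** *Almost surely, every real $C^1$ tuple $f$ with $\sum_yf_y^j=T_j$ for $j=1,\dots,q$ is a permutation of $(p_y)$.*

*Proof.* Fix a segment and two classes $y\ne y'$. Along the segment, $G_y-G_{y'}$ is a $C^1$ function plus an independent Gaussian constant, which comes from the zero frequency. The critical values of a $C^1$ function of one variable form a null set. Hence, almost surely, $p_y$ and $p_{y'}$ never have both the same value and the same gradient on the segment. Take this to hold for all pairs and for segments from the origin to a countable dense set.

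By Newton's identities, $f(x)$ is a permutation of $p(x)$ at each $x$. The finitely many closed sets on which a given permutation matches $f$ to $p$ cover $\mathcal X$, so the union of their interiors is dense. Gradients also match on these interiors. By continuity, the closed sets on which a given permutation matches both values and gradients cover $\mathcal X$.

On each chosen segment these sets are disjoint, so one of them contains the whole segment. The segments share the origin, so the permutation is the same for all of them. Continuity completes the proof. ∎

The functions $p_y$ are $C^{s_0}$ limits of trigonometric polynomials, since they lie in a Hölder space of higher order. Comparing $f$ with $p$ in Step 3 and using Proposition 1 gives
$$\sum_y\|f_y\|_{C^{s_0}}=O_P(1),\qquad\Big\|\sum_yf_y^j-T_j\Big\|_{L^2}=O_P(K_k^{-s/2}).$$
Bounded subsets of $C^{s_0}$ are relatively compact in $C^1$. By Lemma 3, the uniform distance from $f$ to the set of permutations of $p$ tends to zero in probability.

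At each fixed point, the values $p_y(x)$ are almost surely distinct. By Fubini's theorem, almost surely they are distinct at $\mu_X^l$-almost every point. Given $G$, a labeled example and a permutation $\pi$ other than the identity therefore satisfy
$$\mathbb E\big[p_Y(X)-p_{\pi(Y)}(X)\,\big|\,G\big]=\int\frac{\sum_y(p_y-p_{\pi(y)})^2}{2T_1}\,d\mu_X^l>0 .$$
Replacing $p$ by a uniformly close tuple changes the empirical averages by a small amount. By the law of large numbers, Step 4 selects the correct order with probability tending to one.

Now fix $x$. With probability tending to one, $f_y(x)$ and $p_y(x)$ have the same rank for every $y$. Simple real roots are locally Lipschitz functions of the power sums, so Proposition 1 gives an error $O_P(K_k^{-s})$ in each root. Division by $\widehat T_1(x)$ and projection onto the simplex preserve this rate.

For $X\sim\mu_X^u$, the $L^2$ bound and the boundedness of $T_1$ give $\widehat T_j(X)-T_j(X)=O_P(K_k^{-s})$. The same argument then applies. ∎

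## D Proof of Theorem 2

Call the point $x_0$. An algorithm can ignore extra data, so in the first case we may increase $m$ until $m^{\rho^k}\asymp N$. Put $h=1/K_k$, and let $\mathcal B$ be the ball of radius $h$ around $x_0$. In both cases, for large $N$,
$$N^{-s/(2s+d)}\asymp h^s,\qquad n\,\nu(\mathcal B)\lesssim h^{-2s}.$$
Define $\varepsilon_k=1$ and $\varepsilon_i=\varepsilon_{i+1}K_i^{-s}$ for $i<k$. By (8),
$$\sqrt m\,\varepsilon_0\asymp K_i^{d/2}\varepsilon_{i+1}\asymp h^{-s-d/2},\qquad0\le i<k. \tag{15}$$
Let $\Lambda=K_0\cdots K_{k-1}$, so that $\Lambda^{-s}=\varepsilon_0$.

### D.1 Reduction to a direction

The Cameron–Martin space $H$ of $G$ has norm $\|u\|_H^2=\sum_{y,\xi}|\hat u_y(\xi)|^2/\lambda(\xi)$. For an $H$-valued function $V$ of $G$, let $D_V$ be the derivative in direction $V$, and let $\delta(V)$ be the Gaussian divergence. If $\Phi$, $V$ and their Malliavin derivatives are square integrable, then
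$$\mathbb E\,D_V\Phi=\mathbb E\,\Phi\,\delta(V),\qquad\mathbb E\,\delta(V)^2\le\mathbb E\|V\|_H^2+\mathbb E\|V'\|_H^2 \tag{16}$$
(Nualart, 2006, Section 1.3). The last term equals the expected squared Hilbert–Schmidt norm of the derivative of $V$. In finitely many standard Gaussian coordinates $z$, we have $\delta(V)=z\cdot V-\operatorname{div}V$.

Let $\Omega\subset\mathbb R^q$ be the set of vectors with distinct coordinates. Fix $\theta\in C_c^\infty(\Omega)$ with $0\le\theta\le1$. Constants below may depend on $\theta$.

**Proposition 2.** *Under the assumptions of Theorem 2, there is an $\mathbb R^q$-valued field $V=O_\Lambda(1)$, supported in $\mathcal B$, such that*

- *(a) its first coordinate at $x_0$ is $\theta(G(x_0))+O(h^s)$;*
- *(b) $D_VS_1=O(\varepsilon_0)$;*
- *(c) $\|\delta(V)\|_2\lesssim h^{-s}$.*

We first deduce the theorem. Let $\Xi$ be the score of the whole sample in direction $V$. Given $G$, it is a sum of independent centered terms, and
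$$\mathbb E[\Xi^2\,|\,G]\le m\int(D_VS_1/S_1)^2\,d\mu_X^u+n\int|V|^2\,d\mu_X^l .$$
The functions $1/S_1$, $d\mu_X^u/dx$ and $d\mu_X^l/d\nu$ are at most $e^{2\|G\|_\infty}$. By (b) and (15),
$$\mathbb E\,\Xi^2\lesssim m\varepsilon_0^2h^d+n\,\nu(\mathcal B)\lesssim h^{-2s}.$$

Put $F=\log P(1|x_0)=G_1(x_0)-\log S_1(x_0)$. By (a) and (b), $D_VF=\theta(G(x_0))+O(h^s)$. For an estimator $\widehat F$ and a number $a>0$, let $e=(F-\widehat F)/a$. We may condition on any internal randomness of the estimator.

For each value of the data, apply (16) to $\arctan(e)$ times the likelihood. This function and its derivative are bounded by $Ce^{C\|G\|_\infty}$, with $C$ depending on $n$, $m$ and $a$. Integrating over the data gives
$$\mathbb E\,\frac{D_VF}{1+e^2}=a\,\mathbb E\big[\arctan(e)\,(\delta(V)-\Xi)\big]\lesssim ah^{-s}.$$
Since $\theta\ge0$, it follows that
$$\mathbb P\big(|F-\widehat F|\le a,\ \theta(G(x_0))=1\big)\lesssim ah^{-s}+h^s .$$

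Choose $\theta$ so that $\mathbb P(\theta(G(x_0))\ne1)\le\gamma/2$. Where $\theta(G(x_0))=1$, the probability $P(1|x_0)$ is bounded below. On that event, $\mathcal E(x_0)\le ch^s$ implies $|F-\log\widehat P(1|x_0)|\lesssim ch^s$ for small $h$. Take $\widehat F=\log\widehat P(1|x_0)$, defined as zero if $\widehat P(1|x_0)=0$. Choosing $c$ small and $N$ large proves (7). In the first case, the constants do not depend on $x_0$, because $G$ is stationary.

It remains to prove Proposition 2.

### D.2 Rotations have small divergence

Write $u=O_L^\circ(\varepsilon)$ if $[\partial^\alpha u]_r+[\partial^\alpha u']_r\lesssim\varepsilon L^{|\alpha|}h^{d/2}$ for all $\alpha$ and $r$. This holds if $u=O_L(\varepsilon)$ is supported in $\mathcal B$.

For an integer $R\ge s+d/2$, we have $1/\lambda(\xi)\lesssim L^{2s+d}(1+|\xi/L|^2)^R$. Parseval's identity and (16) then give
$$u=O_L^\circ(\varepsilon)\quad\Longrightarrow\quad\|\delta(u)\|_2\lesssim\varepsilon L^s(Lh)^{d/2}. \tag{17}$$

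Fix $L\ge K_k$. Let $\mathsf C$ be the multiplier with symbol $\lambda$. The operator $\mathsf C_L=\Delta_L\mathsf C$ is $L^{-2s-d}$ times a filter. For $l=1,\dots,d$, put $\mathsf C_{L,l}=L^{-1}\mathsf C_L^{\alpha}$, where $\alpha$ is the $l$-th unit multi-index. On $L^2(dx)$, the operator $\mathsf C_L$ is symmetric and $\mathsf C_{L,l}$ is antisymmetric, since their kernels are even and odd respectively.

Let $\Gamma$ be a filter with a real even symbol, supported in $L/2\le|\xi|\le8L$ and equal to one on a neighborhood of $L\le|\xi|\le4L$. Put $\widetilde G=\Gamma\mathsf C^{-1}G=O_L(L^{s+d})$ and
$$b=\mathsf C_L\widetilde G=\Delta_LG,\qquad b_l=\mathsf C_{L,l}\widetilde G=O_L(L^{-s-1}).$$
The fields $b$ and $b_l$ involve only frequencies in $[L,4L]$. For $q\times q$ matrix fields $A$ and $B=(B_1,\dots,B_d)$, define
$$U_L(A,B)=Ab+\sum_l\big(\tfrac12\partial_lA+B_l\big)b_l . \tag{18}$$

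**Lemma 4.** *Let $M\le L$. Suppose that $A=O_M(\varepsilon)$ is antisymmetric and that each $B_l=O_M(\varepsilon M)$ is symmetric. Suppose also that they are supported in $\mathcal B$ and depend only on Fourier coefficients of $G$ with $|\xi|\le4M$. Then*
$$\|\delta(U_L(A,B))\|_2\lesssim\varepsilon\,(M/L)^2(Lh)^{d/2}.$$

*Proof.* If $M>L/16$, apply (17) directly. Otherwise, consider the operator
$$\mathsf A=\tfrac12(A\mathsf C_L+\mathsf C_LA)+\tfrac12\sum_l(B_l\mathsf C_{L,l}+\mathsf C_{L,l}B_l),$$
which is antisymmetric on $L^2(dx;\mathbb R^q)$. Put $U^0=\Gamma\mathsf A\widetilde G$.

In the standard Gaussian coordinates $z=\mathsf C^{-1/2}G$, the field $U^0$ becomes $\mathsf C^{-1/2}\Gamma\mathsf A\Gamma\mathsf C^{-1/2}z$. This is an antisymmetric matrix acting on the finitely many coordinates in the band of $\Gamma$. Its entries depend only on coordinates outside that band, because $4M\le L/4$. Both $z\cdot U^0$ and $\operatorname{div}U^0$ vanish in these coordinates, so $\delta(U^0)=0$.

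Apply Lemma 1 with $R=2$ to $\mathsf C_L(A\widetilde G)$, and with $R=1$ to $\mathsf C_{L,l}(B_l\widetilde G)$. This gives
$$\mathsf A\widetilde G=U_L(A,B)+O_L^\circ\big(\varepsilon(M/L)^2L^{-s}\big).$$
We have $\Gamma b=b$, $\Gamma b_l=b_l$, and $\Gamma^\alpha b=0$ for $|\alpha|=1$. A second use of Lemma 1 shows that $\Gamma U_L-U_L$ obeys the same error bound. So does $U^0-U_L$, and (17) completes the proof. ∎

### D.3 The effect of a rotation on the power sums

Let $J=J(G^L)$ be the $q\times q$ matrix with entries $J_{jy}=e^{jG_y^L}$. It is invertible when $G^L(x)\in\Omega$. In this subsection we treat $J^{-1}$ as an $O_L(1)$ field. Section D.4 justifies this by a cutoff.

For a field $V=(V_y)$, define
$$t^j=\sum_ye^{jG_y^L}V_y\quad(j\ge1),\qquad t=(t^1,\dots,t^q)=JV,\qquad\dot J_{jy}=j\,e^{jG_y^L}V_y .$$
Superscripts on $t$ are indices. The number $jt^j$ is the derivative of the $j$-th power sum at $G^L$ in direction $V$. Note that $(\dot JJ^\top)_{jj'}=j\,t^{j+j'}$.

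Let $Q$ be the antisymmetric matrix for which $E=\dot JJ^\top+Q$ is lower triangular. Explicitly, $Q_{jj'}=j't^{j+j'}$ for $j'<j$. Put $A=J^{-1}QJ^{-\top}$. Let $E_l$ be the strictly lower triangular part of $J(\partial_lA)J^\top$, and put
$$B_l=\tfrac12J^{-1}(E_l+E_l^\top)J^{-\top}.$$
Then $A$ is antisymmetric and $B_l$ is symmetric. Since $J(\partial_lA)J^\top=E_l-E_l^\top$,
$$\dot Jb+J\,U_L(A,B)=\eta,\qquad\text{where}\quad\eta=EJ^{-\top}b+\sum_lE_lJ^{-\top}b_l . \tag{19}$$
The left side is the first-order change of $t$ when $b$ is added to $G^L$ and $U_L$ is added to $V$.

We claim that, for $j\le q$,
$$t^1,\dots,t^{2j}=O_L(\varepsilon)\quad\Longrightarrow\quad\eta^j=O_L(\varepsilon L^{-s}). \tag{20}$$
Rows $1,\dots,j$ of $E$ involve only $t^2,\dots,t^{2j}$, so they are $O_L(\varepsilon)$.

To treat $E_l$, differentiate $Q=JAJ^\top$ and use $JA=EJ^{-\top}-\dot J$. The matrix $\dot J(\partial_lJ)^\top$ has entries $jj'\sum_ye^{(j+j')G_y^L}V_y\,\partial_lG_y^L$. It is symmetric, so it cancels against its transpose. This leaves
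$$J(\partial_lA)J^\top=\partial_lQ-\Theta_l+\Theta_l^\top,\qquad\Theta_l=EJ^{-\top}(\partial_lJ)^\top .$$
For $j'<j$, the $(j,j')$ entry involves only $\partial_lt^{j+j'}$ and rows $j$ and $j'$ of $E$. Hence row $j$ of $E_l$ is $O_L(\varepsilon L)$. Together with the sizes of $b$ and $b_l$, this proves (20).

### D.4 Construction of the direction

**Initial field.** On $\Omega$, the first $q-1$ rows of $J$ have a one-dimensional kernel. A nonzero vector in this kernel has no zero coordinate, because the relevant Vandermonde minors do not vanish. Let $v$ be the kernel vector with first coordinate $\theta$. It extends by zero to a smooth, compactly supported function on $\mathbb R^q$.

Take a smooth bump $\varphi$ at scale $h$, supported in $\mathcal B$, with $\varphi(x_0)=1$. From now on, subscripts on $V$ and $t$ denote frequencies. Set
$$V_{K_k}=\varphi\,v(G^{K_k}),\qquad t_{K_k}=J(G^{K_k})V_{K_k}.$$
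Since $2^{k-1}<q$, the first $2^{k-1}$ coordinates of $t_{K_k}$ vanish.

**Cutoff.** Choose $\tilde\theta\in C_c^\infty(\Omega)$ equal to one on a neighborhood of the support of $\theta$. In every definition, replace $J^{-1}$ by $\tilde\theta(G^L)J^{-1}$, extended by zero. This field is $O_L(1)$, and $A$ and $B_l$ keep their exact symmetries.

**Recursion.** Call coordinate $j$ *frozen at $L$* if $j\le2^i$ and $L<K_i$ for some $0\le i<k$. Split $\eta=\eta^{\rm fr}+\eta^{\rm free}$ into its frozen coordinates and the others.

With $V=J^{-1}t$, the map $\mathsf M_L:t\mapsto\eta^{\rm free}$ is a linear differential operator of first order. It sends $O_L(\varepsilon)$ fields to $O_L(\varepsilon L^{-s})$ fields.

Fix an integer $R_0$, independent of $m$, with $h^{sR_0}\le\varepsilon_0$ for large $m$. For $K_k<L\le\Lambda$, expand
$$(I+\mathsf M_{L/2})\cdots(I+\mathsf M_{2K_k})(I+\mathsf M_{K_k})\,t_{K_k},$$
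and let $t_L$ be the sum of the terms with at most $R_0$ factors $\mathsf M$. Put $V_L=J(G^L)^{-1}t_L$. Let $A_L$, $B_L$ and $\eta_L$ be the corresponding objects of Section D.3. The direction in Proposition 2 is $V=V_\Lambda$.

A term with factors at frequencies $L_1<\dots<L_a$ is $O_{L_a}((L_1\cdots L_a)^{-s})$. The constants are uniform because $a\le R_0$. Summing geometric series shows that $t_L=O_L(1)$, and that the terms with exactly $R_0$ factors add up to $O_L(h^{sR_0})$. Therefore
$$t_{2L}-t_L=\eta_L^{\rm free}+O_L(\varepsilon_0L^{-s})=O_L(L^{-s}). \tag{21}$$
It follows that $V_L=O_L(1)$ and $V_{2L}-V_L=O_L(L^{-s})$. The fields $t_L$, $V_L$, $A_L$ and $B_L$ are supported in $\mathcal B$ and depend only on Fourier coefficients with $|\xi|\le2L$.

**Errors caused by the cutoff.** The operators $\mathsf M_L$ are local. Hence all these fields vanish near $(x,G)$ unless $G^{K_k}(x)\in\operatorname{supp}\theta$. If $G^{K_k}(x)$ does lie in that support, the cutoffs at $L$ and $2L$ equal one near $(x,G)$, unless $G^L(x)$ or $G^{2L}(x)$ differs from $G^{K_k}(x)$ by at least a fixed positive constant.

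By Markov's inequality, this exceptional event has probability $O(h^{sr})$ for every $r$. By Hölder's inequality, every identity that uses $JJ^{-1}=I$ holds up to an error that is supported in $\mathcal B$ and is $O_L(m^{-r})$ for every $r$. Such errors are absorbed in all the estimates below.

### D.5 Proof of Proposition 2

**Part (a).** Summing the increments gives $V-V_{K_k}=O(h^s)$. The first coordinate of $V_{K_k}(x_0)$ is $\theta(G^{K_k}(x_0))=\theta(G(x_0))+O(h^s)$.

**Part (b).** We show by downward induction on $i$ that
$$t_L^j=O_L(\varepsilon_i)\qquad\text{for }j\le2^i\text{ and }K_k\le L\le\Lambda . \tag{22}$$
For $i=k$ this follows from $V_L=O_L(1)$.

Let $i<k$ and $j\le2^i$. The induction hypothesis and (20) give $\eta_L^j=O_L(\varepsilon_{i+1}L^{-s})$. Coordinate $j$ starts at zero and is frozen for $L<K_i$. Summing (21) gives
$$t_L^j=O_L(\varepsilon_{i+1}K_i^{-s}+\varepsilon_0)=O_L(\varepsilon_i).$$
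This proves (22). Since $e^{G_y}-e^{G_y^\Lambda}=O(\Lambda^{-s})$, we obtain $D_VS_1=t_\Lambda^1+O(\Lambda^{-s})=O(\varepsilon_0)$.

**Part (c).** By (17), $\|\delta(V_{K_k})\|_2\lesssim h^{-s}$.

If $q=2$, then $\Lambda=K_0$. By (17) and (15), the increments contribute at most a constant times $\sum_{L<K_0}(Lh)^{d/2}\lesssim h^{-s}$. This settles the case of two classes for every $d$ and $s$.

Now assume $d\le4$ and $s\ge d/2$. Write $J_L=J(G^L)$ and $U_L=U_L(A_L,B_L)$. Taylor's formula gives
$$(J_{2L}-J_L)V_L=\dot Jb+O_L(L^{-2s}),\qquad(J_{2L}-J_L)U_L=O_L(L^{-2s}).$$
By (19), $J_{2L}(V_L+U_L)=t_L+\eta_L+O_L(L^{-2s})$. Compare this with (21), and use $\varepsilon_0\le L^{-s}$. We obtain
$$V_{2L}-V_L=U_L-J_{2L}^{-1}\eta_L^{\rm fr}+O_L(L^{-2s}). \tag{23}$$
All three terms are supported in $\mathcal B$, and there are $O(\log m)$ values of $L$. We bound the $L^2(\mathbb P)$ norms of their divergences.

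*Frozen coordinates.* If $j\le2^i$ and $i<k$, then $\eta_L^j=O_L(\varepsilon_{i+1}L^{-s})$. By (17) and (15), these terms contribute at most a constant times
$$\sum_{i<k}\ \sum_{L<K_i}\varepsilon_{i+1}(Lh)^{d/2}\lesssim\sum_{i<k}\varepsilon_{i+1}(K_ih)^{d/2}\lesssim h^{-s}.$$

*Remainders.* By (17), they contribute at most a constant times $\sum_LL^{d/2-s}h^{d/2}\lesssim\log m$.

*Rotations.* Decompose $(A_L,B_L)$ into its value at $K_k$ and its increments from $M$ to $2M$, for $K_k\le M<L$. The initial value satisfies the hypotheses of Lemma 4 with $M=K_k$ and $\varepsilon=1$.

The matrix $A_M$ is linear in $t_M$, and $B_M$ is linear in $\nabla A_M$. In both cases the coefficients are smooth functions of $G^M$. By (21), the increments satisfy the hypotheses of Lemma 4 with $\varepsilon=M^{-s}$. Since (18) is linear in $(A,B)$,
$$\|\delta(U_L)\|_2\lesssim(Lh)^{d/2}\Big[(Lh)^{-2}+\sum_{K_k\le M<L}M^{-s}(M/L)^2\Big]\lesssim\log m .$$
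The last step uses $Lh\ge1$, $d/2\le2$, and $M^{-s}(M/L)^2\le L^{-d/2}$.

Adding the contributions gives $\|\delta(V)\|_2\lesssim h^{-s}+\log^2m$. This is $\lesssim h^{-s}$, because $1/h$ grows as a positive power of $m$. Proposition 2 and Theorem 2 follow. ∎

## E Proof of Corollary 1

The lower bounds are Theorem 2. Theorem 1 gives the upper bound when $x\notin\operatorname{supp}w$, and also when $n\le m^{\rho^k}$.

Suppose that $w(x)>0$ and $n>m^{\rho^k}$. The labeled examples have joint density proportional to $we^{G_y}$. For each class, apply $\Pi_L$ with $L\asymp n^{1/(2s+d)}$ to the measure that puts mass $1/n$ on each labeled feature of that class.

By (11), the bias at $x$ is $O_P(L^{-s})$. The conditional standard deviation is $O_P((L^d/n)^{1/2})=O_P(L^{-s})$. Normalize the $q$ estimates by their sum and project onto the simplex. The sum converges to the source density at $x$, which is positive. Hence $\mathcal E(x)=O_P(n^{-s/(2s+d)})$, which is of order (1). ∎
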